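# Sharp step sizes and rates for Nash equilibrium seeking under partial-decision information over directed networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the projected pseudo-gradient algorithm of Bianchi and Grammatico for strongly monotone games over directed networks with row stochastic weights. Its known guarantee is a sufficient condition based on the spectral gap. We show that the algorithm is governed instead by the mean first passage times of the random walk on the network. For ill-conditioned games, we determine the largest admissible step size and the best linear rate, up to constant factors, on every network whose self-weights are bounded below. We also give explicit guarantees for all condition numbers. These are tight on reversible networks, and tight up to logarithmic factors in general. The guarantees persist when the Perron-Frobenius eigenvector is computed online.

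## I. Introduction

In many networked systems, each of $N$ agents minimizes a cost that depends on decisions it cannot observe. To reach a Nash equilibrium (NE), the agents can keep estimates of those decisions, average them with their neighbors, and take gradient steps [3]–[5]. For strongly monotone games with condition number $\kappa$, such schemes converge linearly if the steps are small enough. We measure their speed by the *time constant*, the number of iterations per constant-factor reduction of the error.

For doubly stochastic weights with second singular value $\bar\sigma$, the analysis in [2] gives a time constant of order $\kappa^2N/(1-\bar\sigma^2)$. The guarantee for the extrapolated method of Tatarenko and Nedić [6], [7], written in terms of $\kappa$, is of at least this order. Bianchi and Grammatico [1] treated row stochastic weights by dividing the gradients by the entries of the Perron-Frobenius (PF) eigenvector. Later works dispense with this division and allow for sparse estimates [8] or time-varying graphs [9]. Network-independent steps are available when monotonicity is replaced by diagonal dominance [10].

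All these conditions are only sufficient. In the simulations of [1], a step 400 times larger than the certified one still works. To our knowledge, the true dependence of the step size and the rate on the network has not been determined. In distributed optimization, the spectral gap is known to be a pessimistic parameter [11], and Even [12] used hitting times to analyze methods in which a single token moves at random. The algorithm studied here is deterministic, and the random walk appears only in its analysis.

*Contribution:* We keep the algorithm and the assumptions of [1]. Let $\tau$ be the largest mean first passage time of the network.

- We introduce a norm $s$ of the matrix of passage times and prove that $\tau\le s\le16\tau\lceil\log_2N\rceil$ (§II-B).
- We obtain the time constant $O(\kappa^2s)$ for large $\kappa$. For all $\kappa$ we obtain $O(\kappa^2\tau\log^2N)$, and $O(\kappa^2\tau)$ on reversible networks with self-weights bounded below (§III-A).
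- On every network with self-weights bounded below, we construct games for which larger steps prevent convergence. No choice of local step sizes improves on the order $\kappa^2s$ (§III-A).
- We extend the guarantees to the online computation of the PF eigenvector (§III-B).

For example, on a directed ring the known bound $\kappa^2N^3$ is replaced, for large $\kappa$, by the exact order $\kappa^2N\log N$ (§IV).

The proofs use three classical ideas: the dyadic decomposition of Rademacher and Menshov [15], the convexity inequality behind Zames-Falb multipliers [16], and Wells' extension theorem [17]. The logarithm on the directed ring is that of triangular truncation [18], which also appears in cyclic coordinate descent [19].

*Basic notation:* $\|\cdot\|$ is the Euclidean norm, $\mathbf 1$ is the vector of ones, $\mathrm{col}$ stacks vectors, and $1\{\cdot\}$ is an indicator. For a map $H$ with values in a product space, $H_i$ is its $i$-th block.

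*Operator-theoretic notation:* A map is nonexpansive if it is $1$-Lipschitz. We write $\mathrm{proj}_S$ for the projection onto a closed convex set $S$, and $\partial$ for the subdifferential.

## II. Mathematical setup

### A. The game

Agent $i\in\mathcal I=\{1,\dots,N\}$, with $N\ge2$, selects $x_i\in\Omega_i\subseteq\mathbb R^{n_i}$ and pays $J_i(x_i,x_{-i})$. Let $n=\sum_in_i$. A NE is a feasible point $x^*$ at which every $x_i^*$ minimizes $J_i(\cdot,x^*_{-i})$ over $\Omega_i$.

**Standing Assumption 1.** The sets $\Omega_i$ are nonempty, closed and convex. Each $J_i$ is continuous on $\mathbb R^n$, and is convex and continuously differentiable in $x_i$. □

**Standing Assumption 2.** The map $F=\mathrm{col}((\nabla_{x_i}J_i)_i)$ is $\ell_0$-Lipschitz, and $\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2$ on $\mathbb R^n$ for some $\mu>0$. □

We set $\kappa=\ell_0/\mu$. There is a unique NE, characterized by $\langle F_i(x^*),x_i-x_i^*\rangle\ge0$ for all $i$ and $x_i\in\Omega_i$ [13].

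### B. Network communication

Agent $i$ gives weight $w_{ij}\ge0$ to the data of agent $j$. Let $W=[w_{ij}]$.

**Standing Assumption 3.** $W$ is irreducible, $W\mathbf 1=\mathbf 1$, and $w:=\min_iw_{ii}>0$. □

Let $q>0$ satisfy $q^\top W=q^\top$ and $q^\top\mathbf 1=1$. Let $Q=\mathrm{diag}(q)$ and $\|z\|_Q^2=\sum_iq_i\|z_i\|^2$. By [1, Lemma 1], $\bar\sigma:=\|W-\mathbf 1q^\top\|_Q<1$. The network is *reversible* if $QW$ is symmetric.

Let $(Y_t)$ be the Markov chain with transition matrix $W$, and write $\mathbb E_i$ for expectation given $Y_0=i$. Define
$$T_j=\min\{t\ge1:Y_t=j\},\qquad m_{ij}=\mathbb E_iT_j,\qquad\tau=\max_{i,j}m_{ij}.$$
We use the standard identities [14, Ch. 1 and 10]
$$m_{jj}=\frac1{q_j},\qquad m_{ij}=1+\sum_{l\ne j}w_{il}m_{lj},\qquad\mathbb E_j\sum_{t=1}^{T_j}1\{Y_t=i\}=\frac{q_i}{q_j},\tag{1}$$
and the fact that $\bar m:=\sum_jq_jm_{ij}$ does not depend on $i$.

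**Definition 1.** For $v\in\mathbb R^N$, let $p_i(v)=\mathrm{col}((m_{ij}v_j)_j)$. The *delay norm* $s$ is the smallest number such that
$$\sum_i\|H_i(p_i(v))-H_i(0)\|^2\le s^2\|v\|^2\tag{2}$$
for all $v$ and all nonexpansive $H:\mathbb R^N\to\mathbb R^N$.

With $W^*=Q^{-1}W^\top Q$, the *resistance* $R$ is the smallest number such that $|v_i-v_j|^2\le R(\|v\|_Q^2-\|W^*v\|_Q^2)$ for all $v,i,j$. □

If $H$ is restricted to be linear, (2) defines the Schur multiplier norm of $[m_{ij}]$. The number $R$ is the largest effective resistance of the chain $WW^*$.

**Lemma 1.** Let $\Lambda=\lceil\log_2N\rceil$.

(a) $N\le1/q_{\min}\le\tau\le s\le16\tau\Lambda$.

(b) $1/q_{\min}\le R\le2/(q_{\min}(1-\bar\sigma^2))$. If the network is reversible, then $R\le\tau/w$.

(c) On the directed ring $w_{ii}=w_{i,i+1}=\frac12$, we have $\tau=2N-2$ and $s=\Theta(N\log N)$. □

### C. Partial-decision information scenario

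Agent $i$ stores $\boldsymbol x_i=\mathrm{col}((\boldsymbol x_{i,j})_j)\in\mathbb R^n$. The block $\boldsymbol x_{i,i}=x_i$ is its decision, and the other blocks are estimates. Let $\boldsymbol x=\mathrm{col}((\boldsymbol x_i)_i)$ and $\boldsymbol x^*=\mathbf 1\otimes x^*$.

Under repeated averaging, agent $i$ sees the decision of agent $j$ with mean delay $m_{ij}$. If the decisions move with velocity $-v$, its view is displaced by $p_i(v)$. Definition 1 measures the resulting error in the pseudo-gradient.

## III. Fully-distributed Nash equilibrium seeking

### A. Case 1: Fixed step sizes

**Algorithm 1.** Starting from any $\boldsymbol x^0$, each agent $i$ iterates
$$\hat{\boldsymbol x}_i^k=\sum_jw_{ij}\boldsymbol x_j^k,\qquad x_i^{k+1}=\mathrm{proj}_{\Omega_i}\Big(\hat{\boldsymbol x}_{i,i}^k-\frac{\alpha_i}{q_i}F_i(\hat{\boldsymbol x}_i^k)\Big),\qquad\boldsymbol x_{i,-i}^{k+1}=\hat{\boldsymbol x}_{i,-i}^k.$$

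For $\alpha_i\equiv\alpha$, this is [1, Alg. 1]. Allowing different $\alpha_i>0$ covers every choice of fixed local steps. Let $\alpha_-=\min_i\alpha_i$ and $\alpha_+=\max_i\alpha_i$.

**Theorem 1.** There are constants $\kappa_W$ and $M_W$, depending only on $W$, such that
$$\|\boldsymbol x^k-\boldsymbol x^*\|_Q^2\le M\,\frac{\alpha_+}{\alpha_-}\Big(1-\frac{\mu\alpha_-}2\Big)^k\|\boldsymbol x^0-\boldsymbol x^*\|_Q^2$$
for all $k$ and $\boldsymbol x^0$, in each of the following cases:

(i) $\alpha_+\le\dfrac{\mu}{8\ell_0^2R}$, with $M=1$;

(ii) $\alpha_+\le\dfrac{\mu}{600\,\ell_0^2\tau\Lambda^2}$, with $M=10\tau$;

(iii) $\alpha_+\le\dfrac{\mu}{20\,\ell_0^2s}$ and $\kappa\ge\kappa_W$, with $M=M_W$. □

The next result is a converse, valid on each individual network.

**Theorem 2.** There is an absolute constant $C$ with the following property. Let $w\ge2/N$. Suppose that either $h=\tau$ and $\kappa\ge Cw^{-2}$, or $h=s$ and $\kappa\ge C(w^{-2}+\sqrt N)$.

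(i) If $\alpha_-\ge C\mu/(w^2\ell_0^2h)$, then Algorithm 1 has a non-convergent trajectory for some game.

(ii) For any $(\alpha_i)_i$, there are a game and $\boldsymbol x^0\ne\boldsymbol x^*$ such that, for all $k$,
$$\|\boldsymbol x^k-\boldsymbol x^*\|_Q\ge\exp\Big(-\frac{2Ck}{w^2\kappa^2h}\Big)\|\boldsymbol x^0-\boldsymbol x^*\|_Q.$$

In both statements, the game has $\Omega_i=\mathbb R^2$ and satisfies Standing Assumptions 1–2 with the given $\mu$ and $\ell_0$. □

Let $T^*$ be the infimum of all $T$ for which some choice of $(\alpha_i)_i$ ensures $\|\boldsymbol x^k-\boldsymbol x^*\|=O(e^{-k/T})$, for every game with constants $\mu,\ell_0$ and every $\boldsymbol x^0$. Theorems 1–2 and Lemma 1(b) give the following.

**Corollary 1.** Let $w\ge2/N$. For all sufficiently large $\kappa$,
$$\frac{w^2}{2C}\,\kappa^2s\le T^*\le80\,\kappa^2s.$$
For all $\kappa\ge Cw^{-2}$, we have $\frac{w^2}{2C}\kappa^2\tau\le T^*\le2400\,\kappa^2\tau\Lambda^2$. If the network is reversible, then also $T^*\le32\kappa^2\tau/w$. □

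The upper bounds are attained with $\alpha_i\equiv\alpha$. Thus, for large $\kappa$ and $w$ bounded below, the PF scaling of [1] is optimal up to a constant factor among all fixed local steps.

**Remark 1.** With the constants from the proof of [1, Lemma 3], the factor $\rho_\alpha$ in [1, Th. 1] satisfies
$$1-\rho_\alpha\le\frac{4\mu^2q_{\min}^4(1-\bar\sigma^2)}{\ell^2q_{\max}^2}.$$
Here $\ell$ is a common Lipschitz constant of the maps $F_i$, so we may take $\ell_0^2\le N\ell^2$. The time constant certified in [1] is therefore at least of order
$$\Big(\frac{q_{\max}}{q_{\min}}\Big)^2\frac{\kappa^2}{q_{\min}(1-\bar\sigma^2)}.$$
By Lemma 1(b), Theorem 1(i) removes the first factor on every network. Up to an absolute constant, it is also never worse than the bounds in [2], [6] on fixed networks. □

### B. Case 2: Online computation of $q$

**Algorithm 2** is Algorithm 1 with $q_i$ replaced at iteration $k$ by $\hat q_i^k=[W^k]_{ii}$. As shown in [1, §III-B], these numbers can be computed by consensus, are positive, and converge to $q_i$.

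**Theorem 3.** In each case of Theorem 1, and for every $\rho>\sqrt{1-\mu\alpha_-/2}$, there is $M'$ such that Algorithm 2 satisfies $\|\boldsymbol x^k-\boldsymbol x^*\|_Q\le M'\rho^k\|\boldsymbol x^0-\boldsymbol x^*\|_Q$ for all $k$ and $\boldsymbol x^0$. □

## IV. Examples: Rings, tori and an unbalanced path

In the first four networks below, each agent keeps weight $\frac12$ and splits the rest equally among its in-neighbors. The path has $w_{i,i+1}=\frac16$ and $w_{i+1,i}=\frac13$, with the remaining weight on the diagonal, so that $q_i\propto2^{-i}$. The passage times follow from [14, Ch. 10].

| Network | Earlier bound on $T^*/\kappa^2$ | Exact order of $T^*/\kappa^2$ |
|---|---|---|
| Directed ring | $N^3$ [2] | $N\log N$ |
| Undirected ring | $N^3$ [2] | $N^2$ |
| Two-dimensional torus | $N^2$ [2] | $N\log N$ |
| Three-dimensional torus | $N^{5/3}$ [2] | $N$ |
| Unbalanced path | $8^N$ or larger [1] | $2^N$ |

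The last four orders hold as soon as $\kappa$ exceeds an absolute constant. The first holds when $\kappa$ is large in terms of $N$. For the directed ring, the upper bound $O(N\log^2N)$ holds for all $\kappa$.

## V. Conclusion

First passage times determine the admissible steps and the speed of consensus-based pseudo-gradient play. The lower bounds concern Algorithm 1 with arbitrary fixed steps, and do not exclude faster methods of a different form. We leave open whether Theorem 1(iii) holds, with another absolute constant, without the restriction $\kappa\ge\kappa_W$.

## Appendix

### 1) Auxiliary results on the random walk

Unless a starting point is indicated, $Y_0$ has law $q$. Let $L=\lfloor2\tau\rfloor$. Let $t_j$ be the minimum of $L$ and the first time $t\ge0$ with $Y_t=j$. Let $\mathsf N_l=\sum_{t=1}^L1\{Y_t=l\}$.

**Lemma 2.**

(a) $\mathbb E_iT_j^2\le2\tau m_{ij}$.

(b) If $0<\varepsilon\tau\le\frac12$ and $\theta=1/(1-\varepsilon)$, then $\mathbb E_i\theta^{T_j}\le1+2\varepsilon m_{ij}\le2$.

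(c) $\mathbb P(Y_{t_j}=j\mid Y_0)\ge\frac12$ and $\mathbb E\mathsf N_l^2\le12\tau^2q_l^2$.

*Proof.* (a) Apply the Markov property to $T_j^2\le2\sum_{t\ge0}(T_j-t)1\{T_j>t\}$.

(b) For an integer $r\ge1$, let $T=\min(T_j,r)$ and $A=\max_i\mathbb E_i\theta^T$. Since $\theta^T=1+\varepsilon\sum_{0\le t<T}\theta^{T-t}$, the Markov property gives $\mathbb E_i\theta^T\le1+\varepsilon m_{ij}A$. Hence $A\le2$. Now let $r\to\infty$.

(c) The first claim is Markov's inequality. For the second, start at $l$ and stop at the first visit to $l$ at a time $\ge L$. The mean duration is at most $L+\tau$. The number of excursions equals the number of visits to $l$ before time $L$. Wald's identity therefore gives $\sum_{0\le t<L}[W^t]_{ll}\le q_l(L+\tau)$. Hence $\mathbb E\mathsf N_l^2\le2Lq_l\cdot q_l(L+\tau)\le12\tau^2q_l^2$. ∎

**Lemma 3.** Let $Z_0,\dots,Z_L$ be vectors with $N$ blocks, adapted to $(Y_t)$. Suppose that $Z_t-Z_{t-1}=\xi_t+\zeta_t$, where the $\xi_t$ are martingale differences. Then, for every nonexpansive $H$,
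$$\mathbb E\sum_j\|H_j(Z_{t_j})-H_j(Z_0)\|^2\le2\Lambda^2\,\mathbb E\Big[\sum_{t=1}^L\|\xi_t\|^2+\sum_{l=1}^N\Big(\sum_{t=1}^L\|\zeta_{t,l}\|\Big)^2\Big].$$

*Proof.* Sort the $t_j$ into stopping times $0=S(0)\le\dots\le S(N-1)$. If $t_j$ has rank $r$, let $r_p=2^p\lfloor r/2^p\rfloor$, so that $r_0=r$ and $r_\Lambda=0$. Then
$$H_j(Z_{t_j})-H_j(Z_0)=\sum_{p=0}^{\Lambda-1}\big[H_j(Z_{S(r_p)})-H_j(Z_{S(r_{p+1})})\big].$$
For fixed $p$, the pairs $(r_{p+1},r_p)$ with distinct entries have the form $(2a2^p,(2a+1)2^p)$. They define disjoint time intervals $I_{p,a}=(S(r_{p+1}),S(r_p)]$.

Apply the Cauchy-Schwarz inequality in $p$, group the indices $j$ that share a pair, and use nonexpansiveness once for each group. This gives
$$\sum_j\|H_j(Z_{t_j})-H_j(Z_0)\|^2\le\Lambda\sum_p\sum_a\Big\|\sum_{t\in I_{p,a}}(\xi_t+\zeta_t)\Big\|^2.$$
For each $p$, optional stopping gives $\mathbb E\sum_a\|\sum_{I_{p,a}}\xi_t\|^2\le\mathbb E\sum_t\|\xi_t\|^2$. Disjointness gives $\sum_a\|\sum_{I_{p,a}}\zeta_t\|^2\le\sum_l(\sum_t\|\zeta_{t,l}\|)^2$. ∎

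### 2) Proof of Lemma 1

(a) By (1), $\tau\ge1/q_{\min}\ge N$. To see that $s\ge m_{ij}$, let $v$ be the $j$-th unit vector, and take $H_i(x)=x_j$ with all other components zero.

For the upper bound, let $\|v\|=1$ and apply Lemma 3 to $Z_t=p_{Y_t}(v)$, with
$$\xi_{t,l}=v_l\big(1\{Y_t\ne l\}m_{Y_t,l}-m_{Y_{t-1},l}+1\big),\qquad\zeta_{t,l}=v_l\big(1\{Y_t=l\}/q_l-1\big).$$
By (1), $\xi_t$ is a martingale difference, and
$$\mathbb E\xi_{t,l}^2\le v_l^2\sum_iq_i\big[m_{il}^2-(m_{il}-1)^2\big]\le2\tau v_l^2.$$
Also, $\mathbb E(L+\mathsf N_l/q_l)^2\le3L^2+12\tau^2\le24\tau^2$. The bound in Lemma 3 is thus at most $56\Lambda^2\tau^2$. By Lemma 2(c) and $\|Z_0\|\le\tau$,
$$\tfrac12\sum_j|H_j(p_j(v))-H_j(0)|^2\le\mathbb E\sum_j|H_j(Z_{t_j})-H_j(0)|^2\le112\Lambda^2\tau^2+2\tau^2.$$
Hence $s\le16\tau\Lambda$.

(b) Unit vectors give the lower bound. For the upper bound, let $v_\perp=v-\mathbf 1q^\top v$. Then $|v_i-v_j|^2\le2\|v_\perp\|_Q^2/q_{\min}$, while $\|v\|_Q^2-\|W^*v\|_Q^2\ge(1-\bar\sigma^2)\|v_\perp\|_Q^2$.

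In the reversible case, $W^*=W$ has spectrum in $[2w-1,1]$. Therefore $\|v\|_Q^2-\|Wv\|_Q^2\ge2w\langle v,(I-W)v\rangle_Q$. The commute time identity and Dirichlet's principle [14, Ch. 9–10] give $|v_i-v_j|^2\le(m_{ij}+m_{ji})\langle v,(I-W)v\rangle_Q$. Hence $R\le\tau/w$.

(c) Here $m_{ii}=N$, and $m_{i,i+t}=2t$ for $0<t<N$. The circulant matrix
$$B_{ij}=\frac2N\sum_{1\le r<N/2}\sin\frac{2\pi r(j-i)}N$$
has zero diagonal and eigenvalues of modulus $0$ or $1$. Take $H=B$ and $v=\mathbf 1/\sqrt N$ in (2). Since $\sum_{t<N}t\sin(2\pi rt/N)=-\frac N2\cot(\pi r/N)$, we obtain $s\ge2\sum_{1\le r<N/2}\cot(\pi r/N)$. This is of order $N\log N$, and (a) gives the matching upper bound. ∎

### 3) Proof of Theorem 1

Let $G(z)=F(x^*+z)-F(x^*)$ and $e^k=\boldsymbol x^k-\boldsymbol x^*$. For $k\ge1$, define
$$y_i^k=\sum_lw_{il}e_l^{k-1},\qquad a_j^k=e^k_{j,j},\qquad g_j^k=G_j(y_j^k),\qquad v_j^k=q_j(y_{j,j}^k-a_j^k).$$
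Let $\varphi_j(a)=\langle F_j(x^*),a\rangle$ if $x_j^*+a\in\Omega_j$, and $\varphi_j(a)=+\infty$ otherwise. This function is convex and nonnegative, and $\varphi_j(0)=0$. Algorithm 1 becomes
$$e_{i,j}^k=y_{i,j}^k-1\{i=j\}\frac{v_j^k}{q_j},\qquad v_j^k=\alpha_j(g_j^k+\nu_j^k),\qquad\nu_j^k\in\partial\varphi_j(a_j^k).\tag{3}$$
Define
$$V_j^k=\sum_iq_i\|e^k_{i,j}\|^2,\qquad U_j^k=\sum_iq_i\|y^k_{i,j}\|^2,\qquad D_j^k=\sum_{i,l}q_iw_{il}\|e_{l,j}^{k-1}-y_{i,j}^k\|^2.$$
For such scalar quantities, omitting $j$ means summing over $j$. We have $V_j^{k-1}=U_j^k+D_j^k$, and
$$V_j^{k-1}-V_j^k=D_j^k+2\langle v_j^k,a_j^k\rangle+\|v_j^k\|^2/q_j.\tag{4}$$
Using $\langle\nu_j^k,a_j^k\rangle\ge\varphi_j(a_j^k)$ and $a_j^k=y_{j,j}^k-v_j^k/q_j$, and completing the square, we get
$$V_j^{k-1}-V_j^k\ge D_j^k+2\alpha_j\varphi_j(a_j^k)+2\alpha_j\langle g_j^k,y_{j,j}^k\rangle-\alpha_j^2\|g_j^k\|^2/q_j.\tag{5}$$

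We will use the following estimate twice. In a space with a semi-inner product, suppose that
$$\|Z\|^2=U,\quad\langle Z',Z\rangle\ge\mu U,\quad\|Z'\|\le\ell_0\|Z\|,\quad\|z-Z\|\le\delta,\quad\|z'-Z'\|\le\ell_0\delta.$$
Then $\langle z',z\rangle\ge\mu U-2\ell_0\delta\sqrt U-\ell_0\delta^2$, and therefore
$$2\langle z',z\rangle\ge\mu U-6\ell_0^2\delta^2/\mu,\qquad\|z'\|^2\le2\ell_0^2(U+\delta^2).\tag{6}$$

#### Case (i)

For all $u,u'\in\mathbb R^N$,
$$\sum_{i,l}q_iw_{il}(u_i-u'_l)^2=\|u\|_Q^2-2\langle W^*u,u'\rangle_Q+\|u'\|_Q^2\ge\|u\|_Q^2-\|W^*u\|_Q^2.$$
Let $H$ be nonexpansive, and apply this to each scalar component of $u_i=H(y_i^k)$ and $u'_l=H(e_l^{k-1})$. By the definition of $R$, we obtain $\sum_j\|H_j(y_j^k)-H_j(y_r^k)\|^2\le RD^k$ for every $r$.

Taking for $H$ the identity and $G/\ell_0$ shows that (6) holds for the inner product $\mathbb E\langle\cdot,\cdot\rangle$, with
$$Z=y^k_{Y_0},\quad Z'=G(Z),\quad z=\mathrm{col}((y^k_{j,j})_j),\quad z'=g^k,\quad\delta^2=RD^k.$$
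By (5), $1/q_j\le R$, and the bound on $\alpha_+$,
$$\sum_j\frac{V_j^{k-1}-V_j^k}{\alpha_j}\ge\Big(1-\frac34-\frac1{32}\Big)\frac{D^k}{\alpha_+}+\frac34\mu U^k\ge\frac\mu2V^{k-1}.$$
Thus $\sum_jV_j^k/\alpha_j$ contracts by the factor $1-\mu\alpha_-/2$ at every step, which proves case (i).

#### A bound on the velocity

In cases (ii) and (iii), set $\varepsilon=\mu\alpha_-/2$ and $\theta=1/(1-\varepsilon)$. Lemma 2(b) applies. Fix a horizon $K$, and write
$$\|z\|_\theta^2=\sum_{k=1}^K\theta^k\|z^k\|^2,\qquad\mathbf P_j=\sum_{k=1}^K\theta^k\varphi_j(a_j^k).$$
We claim that
$$\|v\|_\theta^2\le\alpha_+^2\|g\|_\theta^2+2\mu\alpha_+^2\mathbf P+2V^0.\tag{7}$$

Fix $j$, and set $a_j^k=0$ for $k\le0$. Unrolling (3) until the walk returns to $j$ or the iteration index reaches $0$ gives $y_{j,j}^k=b^k+r^k$, where
$$b^k=\mathbb E_j\,a_j^{k-T_j},\qquad r^k=\mathbb E_j\big[e^0_{Y_k,j}1\{T_j\ge k\}\big].$$
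By Lemma 2(b), $\theta^k\mathbb P_j(T_j\ge k)\le2$. The Cauchy-Schwarz inequality and (1) then give $\|r\|_\theta^2\le2V_j^0/q_j$. By convexity and Lemma 2(b),
$$\sum_{k=1}^K\theta^k\langle\nu_j^k,b^k-a_j^k\rangle\le\sum_{k=1}^K\theta^k\big[\mathbb E_j\varphi_j(a_j^{k-T_j})-\varphi_j(a_j^k)\big]\le\frac{2\varepsilon}{q_j}\mathbf P_j.$$
Substitute $\alpha_j\nu_j=v_j-\alpha_jg_j$ and $q_j(b-a_j)=v_j-q_jr$, and use $2\langle v-x,v-x'\rangle\ge\|v\|^2-\|x\|^2-\|x'\|^2$. This yields
$$\|v_j\|_\theta^2\le\alpha_j^2\|g_j\|_\theta^2+2q_jV_j^0+4\varepsilon\alpha_j\mathbf P_j.$$
Summing over $j$ proves (7). We also record the identity
$$\sum_{k=1}^K\theta^k(V_j^{k-1}-V_j^k)=V_j^0-\theta^KV_j^K+\varepsilon\sum_{k=1}^K\theta^kV_j^{k-1}.\tag{8}$$

#### Case (ii)

Let $\mathbf U_j$, $\mathbf D_j$ and $\mathbf S_j$ be the sums of $U_j^k$, $D_j^k$ and $\langle g_j^k,y_{j,j}^k\rangle$ over $1\le k\le K$, with weights $\theta^k$. By (5) and (8),
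$$\theta^KV_j^K+(1-\varepsilon)\mathbf D_j+2\alpha_j(\mathbf P_j+\mathbf S_j)\le V_j^0+\varepsilon\mathbf U_j+\alpha_j^2\tau\|g_j\|_\theta^2.\tag{9}$$

*Step 1: following the estimates backward along the walk.* For this case only, set $y^k,g^k,v^k$ to zero outside $1\le k\le K$. For each $k\in\mathbb Z$, let $Z_t^k=y_{Y_t}^{k-t}$. By (3), $Z_t^k-Z_{t-1}^k=\xi_t^k+d_t^k+b_t^k$, where:

- $\xi_t^k=e_{Y_t}^{k-t}-y_{Y_{t-1}}^{k-t+1}$ if $0\le k-t<K$, and $\xi_t^k=0$ otherwise;
- $d_t^k$ equals $v_{Y_t}^{k-t}/q_{Y_t}$ in block $Y_t$, and is zero in the other blocks;
- $b_t^k=1\{k-t=K\}e^K_{Y_t}-1\{k-t=0\}e^0_{Y_t}$.

The $\xi_t^k$ are martingale differences in $t$. By stationarity,
$$\sum_k\theta^k\,\mathbb E\sum_{t=1}^L\|\xi_t^k\|^2\le\theta^LL\mathbf D.$$
For each $k$, at most two of the $b_t^k$ are nonzero, so
$$\sum_k\theta^k\,\mathbb E\sum_l\Big(\sum_{t=1}^L\|b^k_{t,l}\|\Big)^2\le2\theta^LL(V^0+\theta^KV^K).$$
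The Cauchy-Schwarz inequality over the $\mathsf N_l$ visits to $l$, together with Lemma 2(c), gives
$$\sum_k\theta^k\,\mathbb E\sum_l\Big(\sum_{t=1}^L\|d^k_{t,l}\|\Big)^2\le\theta^L\sum_l\frac{\mathbb E\mathsf N_l^2}{q_l^2}\|v_l\|_\theta^2\le12\theta^L\tau^2\|v\|_\theta^2.$$
Since $\varepsilon L\le1/600$, we have $\theta^L\le9/8$. Lemma 3 now yields, for nonexpansive $H$,
$$2\sum_k\theta^k\,\mathbb E\sum_j\|H_j(Z^k_{t_j})-H_j(Z_0^k)\|^2\le\delta^2,\tag{10}$$
where
$$\delta^2:=9\Lambda^2\tau\big[\mathbf D+4V^0+4\theta^KV^K+12\tau\|v\|_\theta^2\big].$$

*Step 2: using monotonicity.* Let $u_j=1\{Y_{t_j}=j\}/\mathbb P(Y_{t_j}=j\mid Y_0)$. Then $0\le u_j\le2$ and $\mathbb E[u_j\mid Y_0]=1$. Consider the semi-inner product
$$\langle z',z\rangle=\sum_k\theta^k\,\mathbb E\sum_ju_j\langle z'^k_j,z_j^k\rangle.$$
Take $Z=(Z_0^k)_k$, $Z'=(G(Z_0^k))_k$, $z_j^k=Z^k_{t_j,j}$ and $z'^k_j=G_j(Z^k_{t_j})$. Since $Z$ and $Z'$ depend only on $Y_0$, the weights $u_j$ drop out of their norms and their inner product. Together with (10), this verifies the hypotheses of (6) with $U=\mathbf U$.

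When $u_j>0$, we have $Z^k_{t_j}=y_j^{k-t_j}$. Shifting the index $k$ therefore gives
$$\langle z',z\rangle=\sum_jc_j\mathbf S_j,\qquad\|z'\|^2=\sum_jc_j\|g_j\|_\theta^2,\qquad c_j:=\mathbb E[u_j\theta^{t_j}]\in[1,\tfrac98].$$
Multiply (9) by $c_j/\alpha_j$, sum over $j$, and apply (6). We obtain
$$\frac{\theta^KV^K+(1-\varepsilon)\mathbf D}{\alpha_+}+2\mathbf P+\Big(\frac7{16}-\frac1{300}\Big)\mu\mathbf U\le\frac{9V^0}{8\alpha_-}+\frac{7\ell_0^2\delta^2}\mu.\tag{11}$$

*Step 3: absorbing the error.* Insert (7) and $\|g\|_\theta^2\le2\ell_0^2(\mathbf U+\delta^2)$ into the definition of $\delta^2$. The coefficient of $\delta^2$ on the right is $216(\Lambda\tau\alpha_+\ell_0)^2<1/10$. Hence
$$\delta^2\le10\Lambda^2\tau\big[\mathbf D+4\theta^KV^K+28\tau V^0+\alpha_+(\mu\mathbf U+\mathbf P)/25\big].$$
Since $70\ell_0^2\Lambda^2\tau/\mu\le1/(8\alpha_+)$, inequality (11) implies
$$\frac{\theta^KV^K}{2\alpha_+}\le\Big(\frac98+\frac72\tau\Big)\frac{V^0}{\alpha_-}.$$
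As $K$ is arbitrary, this proves case (ii).

#### Case (iii)

Here the constants in $O(\cdot)$, and the meaning of "large $\kappa$", depend only on $W$. Write $\Delta z^k=z^k-z^{k-1}$, with $v^0=0$. Both $\alpha_+\ell_0$ and $\theta-1$ are at most $1/\kappa$. By nonexpansiveness of the projection, $y^1$, $e^1$ and $v^1$ are $O(\sqrt{V^0})$.

Suppose that $z^k=(W\otimes I)z^{k-1}+b^k+\mathbf 1\otimes c^k$. Its disagreement $z_\perp=((I-\mathbf 1q^\top)\otimes I)z$ satisfies
$$\|z_\perp^k\|_Q\le\bar\sigma\|z_\perp^{k-1}\|_Q+\|b^k\|_Q.\tag{12}$$
For large $\kappa$ we have $\bar\sigma\sqrt\theta\le(1+\bar\sigma)/2$. Then $\|z_\perp\|_\theta$ is at most a constant times the sum of $\|b\|_\theta$ and the norm of the initial value. Applying this to (3) gives
$$\|\Delta e\|_\theta^2+\|e-\mathbf 1\otimes a\|_\theta^2=O(\|v\|_\theta^2+V^0).\tag{13}$$

*Step 1: the velocity varies slowly.* Identity (4) uses only the linear part of (3), so it also holds for increments when $k\ge2$. Since $\langle\Delta\nu_j^k,\Delta a_j^k\rangle\ge0$,
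$$\|\Delta v^k\|^2\le\|\Delta e^{k-1}\|_Q^2-\|\Delta e^k\|_Q^2+2\alpha_+\|\Delta g^k\|\,\|\Delta a^k\|.$$
Here $\|\Delta g^k\|=O(\ell_0\|\Delta e^{k-1}\|)$. Summing with weights $\theta^k$ and using (13), we get
$$\|\Delta v\|_\theta^2=O(\|v\|_\theta^2/\kappa+V^0).$$

*Step 2: the delays are the passage times.* Let $r_{i,j}^k=y_{i,j}^k-a_j^k-m_{ij}v_j^k$ for $k\ge1$. Then $r^k_{j,j}=0$, and
$$e_{l,j}^k=a_j^k+1\{l\ne j\}m_{lj}v_j^k+r_{l,j}^k.$$
By (1),
$$r_{i,j}^{k+1}=\sum_lw_{il}r_{l,j}^k-m_{ij}\Delta v_j^{k+1}-(v_j^k+\Delta a_j^{k+1}).$$
The last term does not depend on $i$, so (12) applies. Moreover, $\|r^k\|=O(\|r^k_\perp\|)$ because $r_{j,j}^k=0$. Therefore $\|r\|_\theta^2=O(\|v\|_\theta^2/\kappa+V^0)$.

*Step 3: the gradient error.* Inequality (2) also holds for vector-valued blocks. To see this, restrict input block $j$ to the line spanned by $v_j$, and project output block $i$ onto the line spanned by $H_i(p_i(v))-H_i(0)$.

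Let $E=\|g-G(a)\|_\theta^2$. Since $g_i^k=G_i(a^k+p_i(v^k)+r_i^k)$, we have $\sqrt E\le\ell_0(s\|v\|_\theta+\|r\|_\theta)$. For large $\kappa$, Step 2 gives
$$E\le8\ell_0^2s^2\|v\|_\theta^2+O(\ell_0^2V^0).$$
On the other hand, (7) gives $\|v\|_\theta^2\le2\alpha_+^2(\ell_0^2\|a\|_\theta^2+E+\mu\mathbf P)+2V^0$. Since $16\ell_0^2s^2\alpha_+^2\le1/(25\kappa^2)$, we conclude that
$$E\le\frac{\mu^2\|a\|_\theta^2+\mu\mathbf P}{24}+O(\ell_0^2V^0),\qquad\|v\|_\theta^2=O\Big(\frac{\|a\|_\theta^2+\mathbf P/\mu}{\kappa^2}+V^0\Big).\tag{14}$$

*Step 4: conclusion.* By (3), (4) and (8),
$$\frac{\theta^KV^K}{\alpha_+}+2\mathbf P+2\sum_{k=1}^K\theta^k\langle g^k,a^k\rangle\le\frac{V^0}{\alpha_-}+\frac\mu2\sum_{k=1}^K\theta^kV^{k-1}.$$
By strong monotonicity and (14), the last term on the left is at least
$$\tfrac32\mu\|a\|_\theta^2-2E/\mu\ge\tfrac{17}{12}\mu\|a\|_\theta^2-\tfrac1{12}\mathbf P-O(\ell_0^2V^0/\mu).$$
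By (13), $\sum_k\theta^kV^{k-1}\le2\|a\|_\theta^2+O(\|v\|_\theta^2+V^0)$. For large $\kappa$, (14) then bounds the last term on the right by $\frac54\mu\|a\|_\theta^2+\frac12\mathbf P+O(\mu V^0)$. Since $\mu\le\ell_0^2/\mu\le1/\alpha_-$, we obtain $\theta^KV^K=O(V^0\alpha_+/\alpha_-)$. ∎

### 4) Proof of Theorem 2

We construct a game in which the delays sustain a rotation around the NE. We use the following form of Wells' theorem [17]. Let $(\xi_i,h_i)$ be finitely many pairs in a real Euclidean space such that, for all $i,j$,
$$2|\langle h_i+h_j,\xi_i-\xi_j\rangle|\le\|\xi_i-\xi_j\|^2-\|h_i-h_j\|^2.$$
Then there is a function $\vartheta$ with nonexpansive gradient such that $\vartheta(\xi_i)=0$ and $\nabla\vartheta(\xi_i)=h_i$ for all $i$.

Let $\mathcal A\subseteq\mathcal I$. Let $\pi,\pi'$ be probability vectors on $\mathcal A$ with $0<\pi_i\le\frac25$ and $\pi_i'\le30\pi_i$. Equip $\mathbb C^{\mathcal A}$ with the real inner product $\langle x,y\rangle_\pi=\mathrm{Re}\sum_i\pi_i\bar x_iy_i$. Let $\Pi=I-\mathbf 1\pi'^\top$, let $\Pi^*$ be its adjoint, and let $m_i=\mathrm{col}((m_{ij})_{j\in\mathcal A})$.

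**Lemma 4.** Let $H:\mathbb R^{\mathcal A}\to\mathbb R^{\mathcal A}$ be nonexpansive for $\|\cdot\|_\pi$, with $H(0)=0$. Suppose that
$$\Gamma:=\sum_{i\in\mathcal A}\pi_i[\Pi^*H(\Pi m_i)]_i>0,$$
and let $\beta=\max\{1,\tau/\Gamma\}$. There is an absolute constant $C_0$ such that, if
$$\kappa\ge\frac{C_0\beta^2}{\sqrt{\pi_{\min}}}\qquad\text{and}\qquad\alpha_-\ge\frac{C_0\beta\mu}{\ell_0^2\Gamma},$$
then some game as in Theorem 2 has a trajectory on which $\|\boldsymbol x^k-\boldsymbol x^*\|_Q$ is a positive constant.

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. In Steps 1–3, gradients and norms refer to $\langle\cdot,\cdot\rangle_\pi$, and $\|\cdot\|_\infty$ is the largest modulus of an entry. The constants in $O(\cdot)$ are absolute. Note that $|\pi'^\top x|\le\sqrt{30}\|x\|$, so $\|\Pi\|\le7$.

*Step 1: a convex potential.* Let $\xi_i=-\mathrm i\,\Pi m_i/\tau$ and $h_i=-H(\Pi m_i)/\tau$, and add the pair $(0,0)$. The points are imaginary, the prescribed gradients are real, and $\|h_i-h_j\|\le\|\xi_i-\xi_j\|$. Wells' theorem therefore provides $\vartheta$. Also, $\|\xi_i\|\le1$.

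Fix a smooth function $c$ that equals $1$ on $[0,3]$ and $0$ on $[4,\infty)$. Consider $c(\|\xi\|)c(|p|)\vartheta(\bar p\xi)$ on $\mathbb C^{\mathcal A}\times\mathbb C$. On $\{\|\xi\|\le4,|p|\le4\}$, each factor and its derivative are bounded and Lipschitz with absolute constants, because $\vartheta$ and $\nabla\vartheta$ vanish at $0$. Outside this set the product is zero. Its gradient is thus $b$-Lipschitz for an absolute constant $b$. It follows that
$$\chi(\xi,p)=c(\|\xi\|)c(|p|)\vartheta(\bar p\xi)+\tfrac b2(\|\xi\|^2+|p|^2)$$
is convex and has a $2b$-Lipschitz gradient. Moreover, $\nabla_\xi\chi(\xi_i,1)=h_i+b\xi_i$.

For $0<d\le1$, let $\Psi(x)=d^2\chi(\Pi x/d,\pi'^\top x)$. This function is convex, and its gradient is $b_1$-Lipschitz for an absolute constant $b_1$. For $|z|=1$ we have $\Psi(zx)=\Psi(x)$, and hence $\nabla\Psi(zx)=z\nabla\Psi(x)$. We choose
$$\lambda=\frac{\ell_0}{b_1+92},\qquad\omega=\frac{2\mu}{\lambda\Gamma},\qquad d=\omega\tau=O(\beta/\kappa).$$

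Let $f_{ij}=\mathbb E_ie^{-\mathrm i\omega T_j}$ and $f_i=\mathrm{col}((f_{ij})_{j\in\mathcal A})$. By Lemma 2(a),
$$|f_{ij}-1|\le\omega m_{ij},\qquad|f_{ij}-1+\mathrm i\omega m_{ij}|\le\omega d\,m_{ij}\le d^2.\tag{15}$$
For $i\in\mathcal A$, this gives $(\Pi f_i/d,\pi'^\top f_i)=(\xi_i,1)+O(d)$. Consequently, $\nabla\Psi(f_i)=d\,\Pi^*(h_i+b\xi_i)+O(d^2)$. Since $\xi_i$ is imaginary, there is $B$ with $1\le B=O(\pi_{\min}^{-1/2})$ such that
$$|[\nabla\Psi(f_i)]_i|\le Bd,\qquad\sum_i\pi_i\,\mathrm{Re}[\nabla\Psi(f_i)]_i\le-\omega\Gamma+Bd^2.\tag{16}$$
If $C_0$ is large enough, the hypotheses of the lemma ensure
$$Bd\le\tfrac1{46},\qquad47Bd\tau\le\tfrac\Gamma4,\qquad\frac\omega{\alpha_-}\le\lambda,\qquad\frac{47d}{\alpha_-}\le\frac{\lambda\Gamma}4.\tag{17}$$

*Step 2: a family of linear corrections.* Given $u\in\mathbb C^{\mathcal A}$, let $\gamma=\pi^\top\mathrm{Re}\,u$. Let $t\in\mathbb R^{\mathcal A}$ be the solution of $(1-2\pi_i)t_i+\pi^\top t=\mathrm{Im}\,u_i$. With $k_i=\pi_i/(1-2\pi_i)>0$, this system gives
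$$\pi^\top t=\frac{\sum_ik_i\,\mathrm{Im}\,u_i}{1+\sum_ik_i},$$
so $\|t\|_\infty\le10\|u\|_\infty$. Define the matrix $A(u)$ by
$$A_{ii}=\gamma,\qquad A_{ij}=\pi_j\big(\mathrm{Re}\,u_i-\mathrm{Re}\,u_j+\mathrm i(t_i+t_j)\big)\quad(i\ne j).$$
Then $A(u)\mathbf 1=u$, and $A(u)-\gamma I$ is skew-adjoint. For $i\ne j$ we have $|A_{ij}|\le22\pi_j\|u\|_\infty$. Both the absolute row sums and the norm of $A(u)$ are therefore at most $23\|u\|_\infty$.

*Step 3: exact interpolation.* Let
$$r_i=\frac{q_i}{\alpha_i}(f_{ii}-1)-\lambda[\nabla\Psi(f_i)]_i.$$
By (15)–(17) and $q_im_{ii}=1$,
$$\|r\|_\infty\le\frac\omega{\alpha_-}+\lambda Bd\le2\lambda,\qquad\pi^\top\mathrm{Re}\,r\ge\lambda\omega\Gamma-\frac{\omega d}{\alpha_-}-\lambda Bd^2.$$
The real-linear map $u\mapsto([A(u)f_i]_i)_i$ differs from the identity by at most $23d\le\frac12$ in the norm induced by $\|\cdot\|_\infty$. It thus takes the value $r$ at some $u$ with $\|u\|_\infty\le2\|r\|_\infty$ and $\|u-r\|_\infty\le46d\|r\|_\infty$. For this $u$, we have $\|A(u)\|\le92\lambda$ and, by (17),
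$$\gamma\ge\lambda\omega\Gamma-47\omega d/\alpha_--47\lambda Bd^2\ge\lambda\omega\Gamma/2=\mu.$$
Hence $\Phi=\lambda\nabla\Psi+A(u)$ is $\mu$-strongly monotone and $\ell_0$-Lipschitz. It satisfies $\Phi(0)=0$, and
$$\Phi_i(zf_i)=z\,\frac{q_i}{\alpha_i}(f_{ii}-1)\qquad(i\in\mathcal A,\ |z|=1).\tag{18}$$

*Step 4: the game and the trajectory.* Let $\tilde x_i=x_i/\sqrt{\pi_i}$ for $i\in\mathcal A$. This is an isometry from the Euclidean norm to $\|\cdot\|_\pi$. Define
$$J_i(x)=\lambda\Psi(\tilde x)+\frac\gamma2|x_i|^2+\sqrt{\pi_i}\,\mathrm{Re}\Big(\bar x_i\sum_{j\in\mathcal A\setminus\{i\}}A_{ij}\tilde x_j\Big)\qquad(i\in\mathcal A),$$
and $J_i=\mu|x_i|^2/2$ for $i\notin\mathcal A$. Then $F_i(x)=\sqrt{\pi_i}\,\Phi_i(\tilde x)$ on $\mathcal A$. Standing Assumptions 1–2 hold, and $x^*=0$.

Let $z=e^{\mathrm i\omega}$. For $j\in\mathcal A$, set $x_j^k=\sqrt{\pi_j}z^k$ and $\boldsymbol x_{i,j}^k=\sqrt{\pi_j}z^kf_{ij}$ for all $i\ne j$. Set all other blocks to zero. Conditioning on the first step of the walk gives $zf_{ij}=w_{ij}+\sum_{l\ne j}w_{il}f_{lj}$. Therefore $\hat{\boldsymbol x}^k_{i,j}=\sqrt{\pi_j}z^{k+1}f_{ij}$ for all $i$. By (18), this sequence satisfies Algorithm 1, and its norm is constant. ∎

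*Part (i) for $h=\tau$.* Since $2/N\le w<1$, we have $N\ge3$ and $w\tau\ge2$. Let $\Delta=\max_{a,b,j}(m_{aj}-m_{bj})$. By (1), $m_{jj}\le1+(1-w)(m_{jj}+\Delta)$ for every $j$. Hence $wm_{ij}\le w(m_{jj}+\Delta)\le1+\Delta$, and so $\Delta\ge w\tau/2$.

Take $a,b,j$ that attain $\Delta$. Since $\sum_lq_l(m_{al}-m_{bl})=0$, there is $j'$ with $m_{aj'}\le m_{bj'}$. Choose $\mathcal A\supseteq\{a,b,j,j'\}$ with three or four elements, and let $\pi=\pi'$ be uniform. Let $H_a(\zeta)=-H_b(\zeta)=(\zeta_j-\zeta_{j'})/2$, with the other components zero. Then $\Gamma\ge\Delta/8\ge w\tau/16$, and Lemma 4 gives the claim.

*Part (i) for $h=s$.* If $s\le124\tau$, the previous case applies after enlarging $C$. Otherwise, choose unit vectors $v,c\in\mathbb R^N$ and a nonexpansive map $\hat H$ such that $\sum_ic_i[\hat H_i(p_i(v))-\hat H_i(0)]\ge s/2$. Take $\mathcal A=\mathcal I$, $\pi'=q$, and
$$\pi_i=\frac{v_i^2+c_i^2+q_i}{30}+\frac9{10N},\qquad H_i(\zeta)=\frac{c_i}{30\pi_i}\Big[\hat H_i\big(\mathrm{col}((v_j(\zeta_j+\bar m))_j)\big)-\hat H_i(\bar mv)\Big].$$
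These weights are admissible because $N\ge3$. The map $H$ is nonexpansive for $\|\cdot\|_\pi$ because $v_i^2,c_i^2\le30\pi_i$. Moreover,
$$\Pi m_i=m_i-\bar m\mathbf 1,\qquad\|H(\Pi m_i)\|_\pi\le\tau,\qquad\pi_i[\Pi^*y]_i=\pi_iy_i-q_i\pi^\top y.$$
Using $\bar m\le\tau$, we obtain $\Gamma\ge(s/2-\tau)/30-\tau\ge s/120\ge\tau$. Lemma 4 applies with $\beta=1$ and $\pi_{\min}\ge9/(10N)$.

*Part (ii).* If $\alpha_-\ge C\mu/(w^2\ell_0^2h)$, use the trajectory just constructed. Otherwise, take $F(x)=\mu x$ and choose $j$ with $\alpha_j=\alpha_-$. For $C\ge2$, the number $\eta=\mu\alpha_-/q_j$ satisfies $\eta\le C/(w^2\kappa^2)\le\frac12$.

Start from $\boldsymbol x^0_{i,j}=1$ for all $i$, with all other blocks zero. By Jensen's inequality,
$$\|\boldsymbol x^k\|_Q\ge\sum_iq_i\boldsymbol x^k_{i,j}=\mathbb E(1-\eta)^{\sum_{0\le t<k}1\{Y_t=j\}}\ge(1-\eta)^{kq_j}\ge e^{-2\mu\alpha_-k}.$$
Since $\|\boldsymbol x^0\|_Q=1$, the claim follows. ∎

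### 5) Proof of Theorem 3

Let $p=\mathrm{proj}_S(y-f)$ and $r>0$. Then $p=\mathrm{proj}_S(p+r(y-p)-rf)$, so
$$\|\mathrm{proj}_S(y-rf)-p\|\le|r-1|\,\|y-p\|.$$
Let $\mathcal T$ and $\mathcal T_k$ be the iteration maps of Algorithms 1 and 2. The map $\mathcal T$ is Lipschitz and fixes $\boldsymbol x^*$. The inequality above, with $r=q_i/\hat q_i^k\to1$, gives $\|\mathcal T_k\boldsymbol x-\mathcal T\boldsymbol x\|_Q\le\epsilon_k\|\boldsymbol x-\boldsymbol x^*\|_Q$ for all $\boldsymbol x$, where $\epsilon_k\to0$.

By Theorem 1, there are $l\ge1$ and $\rho'<\rho^l$ such that $\|\mathcal T^l\boldsymbol x-\boldsymbol x^*\|_Q\le\rho'\|\boldsymbol x-\boldsymbol x^*\|_Q$ for all $\boldsymbol x$. As $k\to\infty$, the composition $\mathcal T_{k+l-1}\cdots\mathcal T_k\boldsymbol x$ differs from $\mathcal T^l\boldsymbol x$ by $o(1)\|\boldsymbol x-\boldsymbol x^*\|_Q$, uniformly in $\boldsymbol x$. For all large $k$, it therefore multiplies the distance to $\boldsymbol x^*$ by at most $\rho^l$. Each single step increases this distance by at most a bounded factor, so the remaining steps are absorbed into $M'$. ∎
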